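# LOCALITY AND ITS BREAKDOWN FOR ELLIPTIC OPTIMAL CONTROL PROBLEMS WITH MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-quadratic control problems for the operator $-\Delta+1$ with lower bounds on $u$ and on $\varepsilon u+y$ are studied for bounded data on arbitrarily large domains. If the two active sets are uniformly separated, perturbations decay exponentially in space. Without separation, the behavior depends on the dimension. In the plane, the optimal state has a maximum norm modulus of continuity independent of the domain. Data outside an interior disc of radius $R$ influence its center by at most $C\exp(-c\sqrt{\log R})$. In three dimensions, for every sufficiently small fixed $\varepsilon$, there is neither such a modulus nor any uniform decay: changing the desired state by $O(1/R)$ at distance $R$ can change the optimal state and control near the origin by a fixed amount.

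## 1. Introduction

The subject of this paper is the problem

$$\text{Minimize }\ \frac12\|y\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2-\int_\Omega y\,\delta_1\,dx-\int_\Omega u\,\delta_2\,dx \qquad(\mathbf P(\delta))$$

with the state equation

$$Ay:=-\Delta y+y=u+\delta_3\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,$$

and the constraints

$$u\ge\delta_4,\qquad \varepsilon u+y\ge\delta_5\qquad\text{in }\Omega .$$

Here $\Omega\subset\mathbb R^N$ with $N\in\{2,3\}$, the numbers $\varepsilon,\gamma>0$ are fixed, and the data $\delta=(\delta_1,\dots,\delta_5)$ are bounded functions. The desired state is $\delta_1$.

Alt, Griesse, Metla and Rösch [1] proved, for general coercive operators, that the solution is locally Lipschitz in $\delta$ in the maximum norm. They assume that the active sets of the two constraints are separated, and their constants depend on $\Omega$. We ask whether this pointwise stability is a local property of the problem. Is the solution near a point determined, up to a small error, by the data near that point? Do uniformly small perturbations have a uniformly small effect, however large the domain?

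One would expect so. The objective is strongly convex, the Green function of $A$ is positive and decays exponentially, and a large constant control is a uniform Slater point. Even the multipliers are bounded independently of $\Omega$ (Corollary 3.2). We prove the following for uniformly bounded data.

* **With separation**, both answers are yes, with a Lipschitz estimate and exponential decay (Theorem 3.1).
* **In the plane**, both answers are yes without any condition on the active sets, for the state pointwise and the control locally in $L^2$ (Theorem 4.2). In the interior, the worst-case influence across a distance $R$ lies between $cR^{-3}$ and $C\exp(-c\sqrt{\log R})$.
* **In three dimensions**, both answers are no for every sufficiently small $\varepsilon$, already on balls. This is our main result, Theorem 6.1. For such $\varepsilon$, the optimality system on $\mathbb R^3$ can even have two bounded solutions with different controls.

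Small $\varepsilon$ is the relevant case for Lavrentiev regularization of state constraints. We do not determine the exact planar rate, nor whether Theorem 6.1 holds for large $\varepsilon$.

Earlier work follows two lines. On a fixed domain, Lipschitz stability is known for control constraints [11], for state constraints [6], and for the present combination under separation [1]. Decay estimates that are uniform in the size of the problem underlie receding horizon and domain decomposition methods. Exponential decay was proved without inequality constraints in time [7] and in space [5]. For programs on graphs, Shin, Anitescu and Zavala [13] admit inequalities under a uniform linear independence condition, which here corresponds to separation. Theorem 6.1 shows that without such a condition even qualitative decay can fail, for a scalar equation and constraints with constant coefficients.

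The obstruction is a lever mechanism. Let $v$ and $q$ be the changes of the state and the adjoint state. A source for $v$ costs little near a zero of $q$, and vice versa. If the sources of each function sit at zeros of the other, the flux $q\nabla v-v\nabla q$ travels with little loss. In $\mathbb R^3$ we use the set where the mixed constraint is active as an insulator, and build a network with zeros of order eleven and finite total loss. In the plane, a product of complex derivatives of $v$ and $q$ is almost holomorphic even across the sources, which limits the mechanism.

Several tools are borrowed. The cutoff argument for Theorem 4.2(i) is modeled on the Liouville theorem of [3], which has a similar dimension threshold [2]. The reduction to a $\bar\partial$-equation by a positive solution follows [8, 14]. The use of a flow to infinity comes from [10], and the tuning of thin tubes by a topological argument is in the spirit of [4].

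Section 2 derives an energy identity. Sections 3 and 4 treat the separated and the planar case. Section 5 constructs the network for an auxiliary linear problem, and Section 6 transfers it to $(\mathbf P(\delta))$.

## 2. Basic Properties of the Control Problem

**Assumptions.**

(A1) $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded domain, convex or of class $C^{1,1}$.

(A2) $\varepsilon,\gamma>0$ and $\delta\in Z:=L^\infty(\Omega)^5$.

We write $|\delta|=\max_i|\delta_i|$ and $\|\cdot\|_p$ for the $L^p$ norm. Functions on $\Omega$ are extended by zero. Unless stated otherwise, $c,C>0$ depend only on $\varepsilon$ and $\gamma$. They never depend on $\Omega$.

The following is contained in [1, Lemmas 2.4, 2.5 and 2.7]. The existence of multipliers is due to [12].

**Lemma 2.1** (Optimality system). *Problem $(\mathbf P(\delta))$ has a unique solution $(y,u)$. It is characterized by the existence of $p$ and $\mu_1,\mu_2\in L^\infty(\Omega)$ such that $y,p\in H^2(\Omega)\cap H_0^1(\Omega)$ and*

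$$\begin{gathered}Ay=u+\delta_3,\qquad Ap=\delta_1-y+\mu_2,\qquad \gamma u-\delta_2-p=\mu_1+\varepsilon\mu_2,\\ s_1:=u-\delta_4\ge0,\qquad s_2:=\varepsilon u+y-\delta_5\ge0,\qquad \mu_i\ge0,\qquad\mu_is_i=0 .\end{gathered}\tag{2.1}$$

In particular,

$$u=\max\{\delta_4,\ (\delta_5-y)/\varepsilon,\ (\delta_2+p)/\gamma\}.\tag{2.2}$$

System (2.1) is positively homogeneous. It can also be read backwards: $y,u,p$ and complementary pairs $(s_i,\mu_i)$ determine data for which they are a solution.

Let $\Gamma$ be the decaying fundamental solution of $A$ on $\mathbb R^N$. Then $\int\Gamma=1$ and $e^{|x|/2}\Gamma\in L^1\cap L^2$. If $V\ge1$ is bounded and $z\in H_0^1$ solves $(-\Delta+V)z=f$, the maximum principle gives

$$|z|\le\Gamma*|f|.\tag{2.3}$$

Consider solutions of (2.1) for two data $\delta,\delta'$, and put

$$d=\delta'-\delta,\quad v=y'-y,\quad h=u'-u,\quad q=p'-p,\quad \nu_i=\mu_i'-\mu_i .$$

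Subtraction and complementarity give

$$\begin{gathered}Av=h+d_3,\qquad Aq=d_1-v+\nu_2,\qquad\gamma h-d_2-q=\nu_1+\varepsilon\nu_2,\\ \nu_1(h-d_4)\le0,\qquad\nu_2(\varepsilon h+v-d_5)\le0 .\end{gathered}\tag{2.4}$$

Define the *loss density*

$$\ell=v^2+\gamma h^2+|\nu_1(h-d_4)|+|\nu_2(\varepsilon h+v-d_5)| .$$

**Lemma 2.2.** *For every $\zeta\in C^2(\overline\Omega)$,*

$$\int\zeta\ell=\int\zeta\,(d_1v+d_2h-d_3q+d_4\nu_1+d_5\nu_2)+\int(q\nabla v-v\nabla q)\cdot\nabla\zeta .\tag{2.5}$$

*The last integral equals $\int q\,(2\nabla v\cdot\nabla\zeta+v\Delta\zeta)$.*

*Proof.* By (2.4),
$$qAv-vAq=\ell-(d_1v+d_2h-d_3q+d_4\nu_1+d_5\nu_2).$$
Multiply by $\zeta$ and integrate by parts. ☐

## 3. Stability Analysis for Separated Active Sets

The next theorem imposes a condition on the reference solution only. The perturbation may be large.

**Theorem 3.1.** *Suppose that a solution of (2.1) for $\delta$ satisfies*

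$$\mu_1+\varepsilon\mu_2\le K\,|s_2-\varepsilon s_1|\quad\text{a.e. in }\Omega .\tag{3.1}$$

*Then, with $\alpha=c/(1+K)$, every solution for any $\delta'\in Z$ satisfies*

$$(|v|+|h|+|q|+|\nu_1|+|\nu_2|)(x)\le C_K\operatorname*{ess\,sup}_{\xi\in\Omega}e^{-\alpha|x-\xi|}|d(\xi)|\quad\text{for a.e. }x\in\Omega,$$

*where $C_K$ depends only on $K,\varepsilon,\gamma$.*

*Proof.* Put $\mu=\mu_1+\varepsilon\mu_2$ and $w=s_2-\varepsilon s_1=y-\delta_5+\varepsilon\delta_4$. By complementarity, $\varepsilon\mu_2=\theta\mu$ for a function $0\le\theta\le1$ with $\theta=0$ on $\{w>0\}$ and $\theta=1$ on $\{w<0\}$. Define $w',\theta'$ likewise. Where $\theta\ne\theta'$, we have $|w|\le|w'-w|$. Hence

$$\varepsilon\nu_2=\theta'(\gamma h-d_2-q)+\rho,\qquad|\rho|=|\theta'-\theta|\,\mu\le CK(|v|+|d|),\tag{3.2}$$

and therefore

$$(A+\theta'/\varepsilon)\,q=d_1-v+\big(\theta'(\gamma h-d_2)+\rho\big)/\varepsilon .\tag{3.3}$$

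Fix $x_0\in\Omega$ and let $\omega=\exp(-2\alpha(1+|x-x_0|^2)^{1/2})$ with $\alpha\le1/4$. In the situation of (2.3),

$$\|\omega z\|_\infty+\|\omega z\|_2+\|\omega\nabla z\|_2\le C\|\omega f\|_2 .\tag{3.4}$$

The first two bounds follow from Young's convolution inequality, and the third by testing with $\omega^2z$.

Let $X=\|\omega h\|_2$ and $X_0=\|\omega d\|_2$. By (3.2)–(3.4), the $L^2$ norms of $\omega v$ and $\omega\nabla v$ are at most $C(X+X_0)$. Those of $\omega q$ and $\omega\nu_i$ are at most $C(1+K)(X+X_0)$. Since $|\nabla\omega^2|+|\Delta\omega^2|\le C\alpha\omega^2$, Lemma 2.2 with $\zeta=\omega^2$ yields

$$\gamma X^2\le C(1+K)\big(X_0+\alpha(X+X_0)\big)(X+X_0).$$

For $\alpha=c/(1+K)$ with small $c$, this gives $X\le C_KX_0$. By (3.4),
$$|v(x_0)|+|q(x_0)|\le C_KX_0\le C_K\operatorname*{ess\,sup}_\xi e^{-\alpha|x_0-\xi|}|d(\xi)| .$$
The bounds for $h,\nu_2,\nu_1$ follow in turn from (2.2), (3.2) and (2.4). ☐

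The zero solution for zero data satisfies (3.1) with $K=0$. This proves:

**Corollary 3.2.** *Every solution of (2.1) satisfies $|y|+|u|+|p|+\mu_1+\mu_2\le C\|\delta\|_\infty$.*

**Remark 3.3.** The separation assumption of [1] says that $\max\{s_1,s_2\}>\sigma>0$. Where a multiplier is positive, one slack vanishes, and so $|s_2-\varepsilon s_1|\ge\min\{1,\varepsilon\}\sigma$. Thus separation implies (3.1) with $K=C\|\delta\|_\infty/\sigma$.

## 4. Stability Analysis in Two Dimensions

From now on nothing is assumed about the active sets. In this section $N=2$ and $\|\delta\|_\infty,\|\delta'\|_\infty\le M$. We measure the influence of the perturbation at $x\in\Omega$ by

$$I(x)=|y'(x)-y(x)|+\|u'-u\|_{L^2(B_1(x))}.$$

**Lemma 4.1.** *For every $\chi\in C_c^\infty(\mathbb R^2)$,*

$$\int\chi^2\ell\le CM\int\chi^2|d|+CM^2\int\big(|\nabla\chi|^2+|\Delta\chi|^2\big).$$

*Proof.* By Corollary 3.2, all differences are bounded by $CM$. Take $\zeta=\chi^2$ in Lemma 2.2. The last term of (2.5) is at most
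$$CM\big(\|\chi\nabla v\|_2\|\nabla\chi\|_2+\|\chi v\|_2\|\Delta\chi\|_2\big)+CM^2\|\nabla\chi\|_2^2 .$$
Testing $Av=h+d_3$ with $\chi^2v$ gives
$$\|\chi\nabla v\|_2\le C\big(\|\chi h\|_2+\|\chi d_3\|_2+M\|\nabla\chi\|_2\big).$$
Now use $d_3^2\le2M|d|$ and absorb the terms containing $\chi h$ and $\chi v$. ☐

**Theorem 4.2.** *Let $N=2$, $x\in\Omega$ and $R\ge2$.*

*(i) We have $I(x)^2\le CM^2/\log R+CM\int_{B_R(x)}|d|$. In particular, if $0<\|d\|_\infty\le M/16$, then*
$$\sup_\Omega I\le CM\big(\log(M/\|d\|_\infty)\big)^{-1/2}.$$

*(ii) If $B_R(x)\subset\Omega$ and $\delta=\delta'$ on $B_R(x)$, then*
$$I(x)\le CM\exp\big(-c\sqrt{\log R}\big).$$

Part (ii) improves on the capacity bound (i) by more than any power of $\log R$. It rests on the following lemma.

**Lemma 4.3.** *Let $L=-\Delta+V$ on $\mathbb R^2$ with $1\le V\le V_1$. There are $C,K,D_0$, depending only on $V_1$, with the following property. Let $D\ge D_0$ and $\eta=e^{-KD^2}$. If the real functions $v,q$ have norm at most $1$ in $H^2(B_{16D})$ and*

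$$\int_{B_{16D}}\big(|q\,Lv|+|v\,Lq|\big)\le\eta^5,$$

*then $\int_{B_1}|q\nabla v-v\nabla q|\le Ce^{-D/2}$.*

*Proof.* The constants $C$ below do not depend on $K\ge1$, and $D_0$ is chosen last.

*Step 1: gradients are small on the sources.* Let $\chi$ be a cutoff between $B_{15D}$ and $B_{16D}$, and let $q_t$ be $q$ truncated at $\pm t$. Then
$$\int_{\{|q|\le t\}}\chi|\nabla q|^2=-\int q_t\operatorname{div}(\chi\nabla q)\le CDt .$$
On $\{|q|>t\}$, the function $Lv$ has $L^1$ norm at most $\eta^5/t$, hence $L^{4/3}$ norm at most $C(\eta^5/t)^{1/2}$. Since $\|\nabla q\|_4\le C$, the choice $t=\eta^{5/2}$ gives $\int_{B_{15D}}|\nabla q||Lv|\le CD^{1/2}\eta^{5/4}$. The same holds with $v$ and $q$ exchanged, so

$$\int_{B_{15D}}\big((|q|+|\nabla q|)|Lv|+(|v|+|\nabla v|)|Lq|\big)\le\eta .\tag{4.1}$$

*Step 2: three positive solutions.* Let $\partial,\bar\partial$ be the Wirtinger derivatives. If $\varphi>0$, $L\varphi=0$ and $a=\partial\log\varphi$, then $\bar\partial a=V/4-|a|^2$. For real $z$ it follows that

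$$\bar\partial(\partial z-az)=-a\,\overline{(\partial z-az)}-\tfrac14Lz .\tag{4.2}$$

Let $\varphi$ solve $L\varphi=0$ in $B_{17D}$ with constant boundary values and $\varphi(0)=1$. Harnack's inequality and the interior gradient estimate give $|a|\le C$ on $B_{16D}$.

The Cauchy transform $T$ on this disc is a right inverse of $\bar\partial$. It has norm at most $CD$ on $L^1$ and on $L^\infty$, and it is compact from $L^\infty$ to the continuous functions. Schauder's theorem therefore gives a solution of $\vartheta=-T(ae^{\bar\vartheta-\vartheta})$, with $|\vartheta|\le CD$. Then $\bar\partial e^\vartheta=-ae^{\bar\vartheta}$, so $\bar\partial(e^\vartheta/\varphi)$ is real. Hence $e^\vartheta/\varphi=\partial w$ for a real $w$ with $w(0)=0$, and $L(\varphi w)=0$ by (4.2). After multiplying $w$ by a constant, we have $|w|\le1/2$ and $|\nabla w|\ge e^{-CD}$.

The functions $\varphi_j=(1+jw)\varphi$, $j\in\{-1,0,1\}$, are positive solutions. On $B_{15D}$, the coefficients $a_j=\partial\log\varphi_j$ satisfy $|a_j|\le C$ and $|a_i-a_j|\ge e^{-CD}$ for $i\ne j$. Put
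$$F_j=\partial v-a_jv,\qquad G_j=\partial q-a_jq .$$
For $i\neq j$ we have $|v|+|\nabla v|\le e^{CD}\max\{|F_i|,|F_j|\}$, and likewise for $q$. At each point, at most one index is thus exceptional for $v$ and at most one for $q$. Consequently

$$(|v|+|\nabla v|)(|q|+|\nabla q|)\le e^{CD}\sum_j|F_jG_j| .\tag{4.3}$$

*Step 3: the products are almost holomorphic.* By (4.1) and (4.2),
$$\bar\partial(F_jG_j)=b_jF_jG_j+\rho_j\quad\text{on }B_{15D},\qquad |b_j|\le C,\quad\|\rho_j\|_1\le C\eta .$$
Set $\vartheta_j=Tb_j$ and $\Psi_j=T(e^{-\vartheta_j}\rho_j)$. Then

$$F_jG_j=e^{\vartheta_j}(\Phi_j+\Psi_j),\qquad|\vartheta_j|\le CD,\qquad\|\Psi_j\|_1\le e^{CD}\eta,\tag{4.4}$$

where $\Phi_j$ is holomorphic on $B_{15D}$. By the mean value property, $|\Phi_j|\le e^{CD}$ on $B_{14D}$.

Fix a large $K'$ independent of $K$. If $|\Phi_j|\le e^{-K'D}$ on $B_1$ for all $j$, the claim follows from (4.3) and (4.4).

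*Step 4: otherwise $v$ has almost no sources.* Suppose that $|\Phi_j(x_0)|>e^{-K'D}$ for some $j$ and some $x_0\in B_1$. We use Cartan's estimate [9, Lecture 11]: if $\Phi$ is holomorphic and $|\Phi|\le e^m|\Phi(x_0)|$ on $B_{6\rho}(x_0)$, then for every $\lambda\ge1$ one has $|\Phi|\ge e^{-C\lambda m}|\Phi(x_0)|$ on $B_\rho(x_0)$ outside a set of area at most $\rho^2e^{-\lambda}$.

Take $\rho=2D$ and $\lambda=5D$. We obtain $|\Phi_j|\ge e^{-C'D^2}$ on $B_D$ outside a set of area at most $e^{-4D}$, with $C'$ independent of $K$. Choose $K=2C'+2$. By (4.4) and Chebyshev's inequality, $|F_jG_j|\ge\eta^{1/2}$ on $B_D\setminus X$, where $|X|\le2e^{-4D}$. Hence, by (4.1),

$$\int_{B_D}|Lv|\le C|X|^{1/2}+\eta^{-1/4}\Big(\int_{B_D}|G_j||Lv|\Big)^{1/2}\Big(\int_{B_D}|F_j||Lv|\Big)^{1/2}\le Ce^{-2D}.$$

Apply (2.3) to $v$ times a cutoff between $B_{D-1}$ and $B_D$. Since $\Gamma\in L^2$ and $\Gamma(x)\le C|x|^{-1/2}e^{-|x|}$, we get $\|v\|_{L^2(B_1)}\le Ce^{-D}$. Interpolation gives $\|v\|_{H^1(B_1)}\le Ce^{-D/2}$, and the claim follows. ☐

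*Proof of Theorem 4.2.* We may assume $x=0$ and $M=1$. By (2.3), for $\rho\ge1$,

$$I(0)^2\le C\int_{B_\rho}(\ell+|d|)+Ce^{-\rho}.\tag{4.5}$$

(i) Let $\chi=\psi(\log|\cdot|/\log R)$, where $\psi$ is smooth, equals $1$ on $(-\infty,1/2]$ and vanishes on $[1,\infty)$. Then $\int(|\nabla\chi|^2+|\Delta\chi|^2)\le C/\log R$. Lemma 4.1 and (4.5) with $\rho=\sqrt R$ give the first claim. For the second, take $R=\|d\|_\infty^{-1/4}$.

(ii) We may assume that $R$ is large. Let $E=\{x\in B_R:|\nu_1|\le\varepsilon|\nu_2|\}$ and $L=A+\varepsilon^{-1}\mathbf 1_E$. On $E$, (2.4) gives
$$\varepsilon Lv=\varepsilon h+v,\qquad\varepsilon Lq=\gamma h-\nu_1-\varepsilon v,\qquad|q|\le\gamma|h|+2\varepsilon|\nu_2| .$$
On $B_R\setminus E$ it gives
$$Lv=h,\qquad Lq=\nu_2-v,\qquad|q|\le\gamma|h|+2|\nu_1| .$$
Moreover, $\min\{|\nu_1|,\varepsilon|\nu_2|\}\,|v|\le\varepsilon\ell$, because $|v|\le|\varepsilon h+v|+\varepsilon|h|$. It follows that

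$$|q\,Lv|+|v\,Lq|\le C\ell\quad\text{in }B_R .\tag{4.6}$$

Lemma 4.1 gives $\int_{B_{R/2}}\ell\le C$. Let $D=c\sqrt{\log R}$, and put $m_z=(\int_{B_{17D}(z)}\ell)^{1/2}$ for $z\in\mathbb Z^2\cap B_{R/3}$. Then $\sum m_z^2\le CD^2$. Hence there is an integer $k\in[R/8,R/4]$ for which the set $S=\{z\in\mathbb Z^2:\big||z|-k\big|\le2\}$ satisfies

$$\sum_{z\in S}m_z^2\le CD^2/R,\qquad\text{and so}\qquad\sum_{z\in S}m_z\le CD .$$

By interior regularity, the norms of $v$ and $q$ in $H^2(B_{16D}(z))$ are at most $Cm_z$ and $CD$. For $z\in S$ with $m_z>0$, divide $v$ and $q$ by these bounds. By (4.6), the integral in the hypothesis of Lemma 4.3 is then at most $CR^{-1/2}$. This is below $e^{-5KD^2}$ if $c$ is small. Therefore
$$\int_{B_1(z)}|q\nabla v-v\nabla q|\le CDm_ze^{-D/2},\qquad z\in S,$$
which is trivially true also if $m_z=0$. Use (2.5) with a cutoff between $B_k$ and $B_{k+1}$. It gives $\int_{B_k}\ell\le CD^2e^{-D/2}$, and (4.5) completes the proof. ☐

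**Example 4.4** (A chain of levers). For any $\varepsilon,\gamma>0$, the rate in Theorem 4.2(ii) cannot be replaced by $o(R^{-3})$.

We use functions of one coordinate $t$, with $\Gamma_1(t)=e^{-|t|}/2$. Let $R$ be large, $r=1/R$, $\lambda=1+Kr$, and
$$w=\sum_{n\in\mathbb Z}(-\lambda)^n\,\Gamma_1*\mathbf 1_{(n-r,n+r)} .$$
Then $w(t+1)=-\lambda w(t)$, $w(0)\ge cr$, and
$$w(t)=\lambda\sinh r\,\Big(\frac{e^{-t}}{\lambda+e^{-1}}-\frac{e^{t-1}}{1+\lambda e^{-1}}\Big)\quad\text{for }r<t<1-r .$$
For a large fixed $K$ we thus have $w\le-cr^2$ on $|t-\frac12|\le r$. With a small fixed $\kappa>0$, put
$$v=\kappa r^2w,\quad h=Av,\quad q=w(\cdot-\tfrac12)-\Gamma_1*v,\quad\nu_2=Aq+v,\quad\nu_1=\gamma h-q-\varepsilon\nu_2 .$$

On $|t-n|<r$, we have $\nu_2=0$ and $(-1)^nq\ge\gamma|h|=(-1)^n\gamma h$. On $|t-n-\frac12|<r$, we have $h=0$ and $\nu_2v<0$. Elsewhere $h=\nu_2=0$. So (2.4) holds with $d=0$.

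Let $\Omega=B_{R+1}$ and let $\chi\in C_c^\infty(\Omega)$ be a standard cutoff equal to $1$ on $B_R$. Read (2.1) backwards for the following two choices of $(y,u,p,s_1,s_2,\mu_i)$:
$$(0,0,0,h^-,(\varepsilon h+v)^-,\nu_i^-),\qquad(\chi v,h,\chi q,h^+,(\varepsilon h+v)^+,\nu_i^+).$$
The resulting data are bounded uniformly in $R$ and agree on $B_R$, while $I(0)\ge cR^{-3}$.

## 5. An Auxiliary Problem in Three Dimensions

Where the mixed constraint stays active, the change of the state solves $(A+\varepsilon^{-1})v=0$. We therefore study operators $L=A+\varepsilon^{-1}\mathbf 1_E$ on $\mathbb R^3$, with the set $E$ at our disposal.

**Proposition 5.1.** *There is $\varepsilon_0>0$ such that for each $\varepsilon\in(0,\varepsilon_0]$ there are a measurable set $E\subset\mathbb R^3$ and constants $\tau,C>0$ with the following property. For every $r\in(0,1/8)$ there are disjoint open sets $H,P\subset\mathbb R^3\setminus E$ and functions $v\in H^2(\mathbb R^3)\cap W^{1,\infty}(\mathbb R^3)$, $q\in H^2_{\rm loc}\cap W^{1,\infty}(\mathbb R^3)$ such that*

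*(a) $f=Lv$ is bounded and vanishes outside $H$, and $g=Lq$ vanishes outside $P$;*

*(b) $|q|+|g|\le Cr^{-3}$, $\ \int_P|v|\le Cr^{14}$, and $\int_Hq^2<\infty$;*

*(c) $\int qf=\tau$.*

For small $r$, these properties imply $\int(qLv-vLq)\ne0$. So the pair carries flux to infinity.

### 5.1. A network of chambers

For $n\in\mathbb Z^3$ let $\mathcal B_n=B_{1/4}(n)$. Let $Y:S^2\to\mathbb R^{120}$ list a basis of the real spherical harmonics of degrees $1,\dots,10$.

Separation of variables provides a vector $\phi$ of $121$ functions in $C_c^\infty(\mathcal B_0)$, with radial first component $\phi_0\ge0$, that has the following property. If $Az=0$ in $\mathcal B_n$ and $z$ is continuous on $\overline{\mathcal B_n}$, then

$$J_nz:=\int\phi(x-n)z(x)\,dx=c_0\int_{S^2}(1,Y(\xi))\,z(n+\xi/4)\,d\xi .\tag{5.1}$$

Here $c_0>0$ is chosen so that the first component is $z(n)$. The same expansion shows that

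$$J_nz=0\quad\Longrightarrow\quad|z(x)|\le C|x-n|^{11}\sup_{\mathcal B_n}|z|\quad\text{in }\mathcal B_n .\tag{5.2}$$

Call a finite family in $\mathbb R\times\mathbb R^{120}\times\mathbb R^{120}$ *balanced* if it spans this space and $(1,0,0)$ is a combination of it with strictly positive coefficients. Equivalently, $(1,0,0)$ is interior to the convex cone it generates. This property is stable under small perturbations.

The components of $(1,Y(\xi),Y(\xi'))$ are linearly independent on $S^2\times S^2$, and the mean of this vector is $(1,0,0)$. The mean is therefore interior to the cone generated by all its values, and hence by finitely many of them. For each coordinate vector $e_i$, choose finitely many pairs $(\xi,\xi')$ that give a balanced family. We may take all the chosen points distinct.

For each pair, join $\xi/4$ to $e_i+\xi'/4$ by a smooth embedded arc outside the balls. The arc is radial near its ends and has a straight piece in its interior. By general position in three dimensions, we may assume that all these arcs and their integer translates are disjoint.

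Prolong the arcs slightly into the balls and thicken them to tubes of small radius $\varrho$. Let $U$ be the union of the balls and tubes, a periodic Lipschitz domain. We index tubes by $j$ and write $j\in[n,m]$ if tube $j$ joins $\mathcal B_n$ to $\mathcal B_m$. Cut each tube by a flat cross-section $\Sigma_j$ in its straight piece, and let $\Sigma=\bigcup_j\Sigma_j$. This divides $U$ into congruent bounded Lipschitz chambers $Q_n\supset\mathcal B_n$.

Let $\mathbf g_n\in H_0^1(Q_n)^{121}$ solve $A\mathbf g_n=\phi(\cdot-n)$. By odd reflection it is smooth up to the closed cross-sections. Let $\mathbf k_n$ be its inward normal derivative there, extended by zero to the rest of $\Sigma$. Denote the first components by $g_n$ and $k_n$. By Hopf's lemma, $k_n>0$ on the open cross-sections of $Q_n$. For $z\in H_0^1(U)$, Green's formula gives

$$\int_{Q_n}(\nabla\mathbf g_n\cdot\nabla z+\mathbf g_nz)=J_nz-\int_\Sigma\mathbf k_nz .\tag{5.3}$$

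The left side vanishes if $Az=0$ in $Q_n$. For $j\in[n,m]$, define

$$\lambda_j=\int_{\Sigma_j}k_nk_m>0,\qquad(1,Z_{n,j})=\lambda_j^{-1}\int_{\Sigma_j}k_m\mathbf k_n .$$

**Lemma 5.2.** *If $\varrho$ is small, then $\{(1,Z_{n,j},Z_{m,j}):j\in[n,m]\}$ is balanced for all neighbors $n,m$.*

*Proof.* Let $W\ge0$ solve $AW=0$ in $Q_n$, with boundary values $k_m/\lambda_j$ on $\Sigma_j$ and zero elsewhere. By (5.3), $J_nW=(1,Z_{n,j})$. In particular $W(n)=1$, so $\int_{\mathcal B_n}W\le C$. On $\partial\mathcal B_n$, the function $W$ vanishes outside the mouths of the tubes.

Let $b$ be the maximum of $W$ on the mouth of a tube other than $j$. By the maximum principle, $W\le b$ in the corresponding half tube. The extension of $W$ by zero is subharmonic in a ball around the maximum point, with radius independent of $\varrho$. The mean value inequality gives $b\le C+C\varrho^2b$, so $b\le C$.

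The probability measure $c_0W(n+\xi/4)\,d\xi$ therefore has mass $O(\varrho^2)$ outside the mouth of tube $j$. By (5.1), $Z_{n,j}$ tends to the value of $Y$ at the center of this mouth as $\varrho\to0$. Up to translation there are only finitely many tubes, and the claim follows. ☐

Fix such a $\varrho$. The next lemma says that the tubes can be given individual conductances $t_j$. It is proved in the Appendix.

**Lemma 5.3.** *Let $0<t_-<t_+$ and $\eta>0$, and give $\mathcal T=\prod_j[t_-,t_+]$ the product topology. There are $\tau,\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $t\in\mathcal T$ there is a measurable set $E_t$, disjoint from all $\mathcal B_n$, such that the functions $G_m=(A+\varepsilon^{-1}\mathbf 1_{E_t})^{-1}\phi_0(\cdot-m)$ satisfy*

$$\tau^{-1}J_nG_m=\sum_{j\in[n,m]}t_j\,(1,Z_{n,j})+R_{nm}(t),\qquad|R_{nm}(t)|\le\eta\,e^{-|n-m|/4}\tag{5.4}$$

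*for all $n\ne m$. Each $R_{nm}$ is continuous on $\mathcal T$.*

The sum is empty unless $n$ and $m$ are neighbors. Write $R_{nm}=(R^0_{nm},R'_{nm})\in\mathbb R\times\mathbb R^{120}$. Since the operator is symmetric, $R^0_{nm}=R^0_{mn}$.

### 5.2. Tuning the network

Call $n$ even or odd according to the parity of $n_1+n_2+n_3$. With $\langle n\rangle=1+|n|$, put

$$a_n=(-1)^{n_2+n_3}\begin{cases}\langle n\rangle^{-17/10},&n\text{ even},\\ \langle n\rangle^{-3/10},&n\text{ odd},\end{cases}\qquad v_*=\sum_{n\text{ even}}a_nG_n,\qquad q_*=\sum_{m\text{ odd}}a_mG_m .$$

By the maximum principle, $0\le G_m\le Ce^{-|x-m|}$. Hence $|v_*|\le C\langle x\rangle^{-17/10}$ and $|q_*|\le C\langle x\rangle^{-3/10}$.

**Lemma 5.4.** *One can choose $t_\pm$ and $\eta$ such that for every $\varepsilon\le\varepsilon_0$ there is $t\in\mathcal T$ with*
$$J_mv_*=0\ \ (m\text{ odd}),\qquad J_nq_*=0\ \ (n\ne0\text{ even}),\qquad q_*(0)=\tau .$$

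*Proof. Step 1: a flow to infinity with prescribed signs.* A flow is an antisymmetric function $\Theta$ on pairs of neighbors, and $\operatorname{div}\Theta(n)=\sum_m\Theta(n,m)$. Take the flux of $x/(4\pi|x|^3)$ through the faces of the unit cubes centered at the lattice points. This is a flow of size $O(\langle n\rangle^{-2})$ with divergence $\mathbf 1_{\{0\}}$.

Orient the edges parallel to $e_1$ from even to odd, and all others from odd to even. An edge then points from its even end $n$ to its odd end $m$ exactly if $a_na_m>0$. Each unit square with sides parallel to $e_1$ is an oriented cycle, and each edge lies in such a square.

Add a circulation of strength $C_1\langle x\rangle^{-2}$ around each of these squares, where $x$ is its center. For large $C_1$ we obtain a flow $\Theta$ and constants $0<\theta_-<\theta_+$ with

$$\operatorname{div}\Theta=\mathbf 1_{\{0\}},\qquad\theta_{nm}:=\frac{\Theta(n,m)}{a_na_m}\in[\theta_-,\theta_+]$$

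for all even $n$ and all neighbors $m$ of $n$.

*Step 2: distributing the errors.* For each even $n$ and each odd $m$, send the amount $a_na_mR^0_{nm}(t)$ from $n$ to $m$ along a fixed shortest lattice path. Let $\Xi_t$ be the sum of these flows. An edge at $k$ lies on at most $Cl^6$ of the paths of length $l$, and for these paths $|a_na_m|\le Cl^2\langle k\rangle^{-2}$. By (5.4), $|\Xi_t|\le C\eta\langle k\rangle^{-2}$ on that edge. Moreover,

$$\operatorname{div}\Xi_t(n)=\pm\,a_n{\sum_k}'a_kR^0_{nk}(t).\tag{5.5}$$

The sign is $+$ for even $n$ and $-$ for odd $n$, and $\sum'$ runs over the sites of parity opposite to that of $n$. For any ordered pair of neighbors, put
$$\zeta_{nm}(t)=-\frac1{6a_m}{\sum_k}'a_kR'_{nk}(t).$$
By (5.4), $|\zeta_{nm}|\le C\eta$.

*Step 3: a fixed point.* For each edge $[n,m]$ with $n$ even, consider the linear system

$$\sum_{j\in[n,m]}\hat t_j\,(1,Z_{n,j},Z_{m,j})=\Big(\theta_{nm}-\frac{\Xi_t(n,m)}{a_na_m},\ \zeta_{nm}(t),\ \zeta_{mn}(t)\Big).\tag{5.6}$$

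Its right side is $\theta_{nm}(1,0,0)+O(\eta)$, uniformly over all edges. By Lemma 5.2, the system with right side $(1,0,0)$ has a positive solution $t^0$, and its matrix has a right inverse. Choose both periodically. Define $\hat t$ as $\theta_{nm}t^0$ plus the right inverse applied to the $O(\eta)$ term.

Take $t_-=\frac12\theta_-\min t^0_j$ and $t_+=2\theta_+\max t_j^0$, and then $\eta$ small. The map $t\mapsto\hat t$ sends the compact convex set $\mathcal T$ into itself. It is continuous, because all series converge uniformly in $t$. By the Schauder–Tychonoff theorem it has a fixed point.

At this fixed point, let $z=q_*$ if $n$ is even and $z=v_*$ if $n$ is odd. By (5.4)–(5.6),
$$\tau^{-1}a_nz(n)=\pm\operatorname{div}(\Theta-\Xi_t)(n)\pm\operatorname{div}\Xi_t(n)=\mathbf 1_{\{0\}}(n).$$
The remaining components of $\tau^{-1}J_nz$ equal $\sum_ma_m\zeta_{nm}+\sum_k'a_kR'_{nk}=0$, where $m$ runs over the six neighbors of $n$. Since $a_0=1$, the lemma follows. ☐

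*Proof of Proposition 5.1.* Let $E=E_t$ with $t$ from Lemma 5.4. Put $r_n=r\langle n\rangle^{-1/10}$. Let $H$ and $P$ be the unions of the balls $B_{r_n}(n)$ over even and odd $n$, respectively.

Let $\pi_n$ be the multiple of $\mathbf 1_{B_{r_n}(n)}$ for which $\int\pi_nz=z(n)$ whenever $Az=0$ in $\mathcal B_n$. Then $0\le\pi_n\le Cr_n^{-3}$. Define
$$v=\sum_{n\text{ even}}a_nL^{-1}\pi_n,\qquad q=\sum_{m\text{ odd}}a_mL^{-1}\pi_m .$$

The function $\Gamma*(\pi_n-\phi_0(\cdot-n))$ vanishes outside $\mathcal B_n$. Since $L=A$ in $\mathcal B_n$, it equals $L^{-1}\pi_n-G_n$. So $v=v_*$ on the odd balls and $q=q_*$ on the even balls.

The choice of $r_n$ gives $|f|+|g|\le Cr^{-3}$. By (2.3) and interior estimates, $|q|\le Cr^{-3}$ and $v,q\in W^{1,\infty}$. Next, using Lemma 5.4 and (5.2) in the last two lines,

$$\begin{aligned}\int f^2&\le C\sum\langle n\rangle^{-34/10}r_n^{-3}=Cr^{-3}\sum\langle n\rangle^{-31/10},\\ \int_P|v|&\le C\sum\langle m\rangle^{-17/10}r_m^{14}=Cr^{14}\sum\langle m\rangle^{-31/10},\\ \int_{H\setminus\mathcal B_0}q^2&\le C\sum\langle n\rangle^{-6/10}r_n^{25}=Cr^{25}\sum\langle n\rangle^{-31/10}.\end{aligned}$$

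These series converge on $\mathbb Z^3$. This proves $v\in H^2(\mathbb R^3)$, (a) and (b). Finally, $\int qf=\sum_{n\text{ even}}a_nq_*(n)=\tau$. ☐

## 6. Loss of Stability for the Original Problem

**Theorem 6.1.** *Let $N=3$, $0<\varepsilon\le\varepsilon_0$ and $\gamma>0$. There are $c,C,\rho_0>0$ such that for every sufficiently large $R$ there exist data $\delta,\delta'$ on $\Omega=B_{4R}$ with the following properties.*

*(i) $\|\delta\|_\infty\le1$ and $\|\delta'\|_\infty\le1$.*

*(ii) The data differ only in the desired state, and only on the shell $R\le|x|\le2R$. Moreover, $\|\delta'-\delta\|_\infty\le C/R$.*

*(iii) The solutions of $(\mathbf P(\delta))$ and $(\mathbf P(\delta'))$ satisfy*
$$\|y'-y\|_{L^\infty(B_{\rho_0})}\ge c,\qquad\|u'-u\|_{L^2(B_{\rho_0})}\ge c .$$

*Proof.* By homogeneity, it suffices in (i) to obtain a bound independent of $R$. We use the objects of Proposition 5.1, with $r$ fixed in Step 2.

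*Step 1: the data.* Choose $m_0=Cr^{-3}$ with $m_0\ge\max\{|q|/\varepsilon,\ |q|+\varepsilon|g|,\ |g|\}$ almost everywhere. Prescribe slacks and multipliers as follows.

| Region | $s_1$ | $s_2$ | $\mu_1$ | $\mu_2$ |
|---|---|---|---|---|
| $H\cap B_{2R}$ and $\Omega\setminus B_{2R}$ | $1$ | $1$ | $0$ | $0$ |
| $E\cap B_{2R}$ | $1$ | $0$ | $0$ | $m_0$ |
| $P\cap B_{2R}$ | $0$ | $0$ | $m_0$ | $m_0$ |
| rest of $B_{2R}$ | $0$ | $1$ | $m_0$ | $0$ |

Let $\delta=(-\mu_2,\,-\mu_1-\varepsilon\mu_2,\,0,\,-s_1,\,-s_2)$. Then $y=u=p=0$ solves (2.1).

A state $z\in H^2(\Omega)\cap H^1_0(\Omega)$ is feasible if $Az\ge-s_1$ and $\varepsilon Az+z\ge-s_2$. Its cost is
$$\mathcal J(z)=\int_\Omega\Big(\frac12z^2+\frac\gamma2(Az)^2+\mu_1Az+\mu_2(\varepsilon Az+z)\Big).$$
For feasible $z$, each of the four terms is pointwise nonnegative.

Fix $\chi\in C_c^\infty(B_2)$ with $0\le\chi\le1$ and $\chi=1$ on $B_1$, and let $\chi_R=\chi(\cdot/R)$. We obtain $\delta'$ by adding to $\delta_1$ the function
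$$\beta_R=L(\chi_Rq)-\chi_Rg=-2\nabla\chi_R\cdot\nabla q-q\,\Delta\chi_R .$$
This gives (ii). The state $y'$ minimizes $\mathcal J(z)-\int\beta_Rz$ over the same feasible set, and

$$\int\beta_Rz=\int\chi_R\,(q\,Lz-gz).\tag{6.1}$$

*Step 2: the minimum is uniformly negative.* Put $\psi=\varepsilon^{-1}|v|\mathbf 1_P$, $b=L^{-1}\psi\ge0$ and $w=v+b$. Then $\|b\|_1\le\|\psi\|_1\le Cr^{14}$. Furthermore, $w\in H^2(\mathbb R^3)\cap W^{1,\infty}$, and $Aw$ is bounded. From $Lw=f+\psi$ we get

* $\varepsilon Aw+w=0$ on $E$;
* $Aw=0$ outside $E\cup H\cup P$;
* $Aw=\psi\ge0$ and $\varepsilon Aw+w=|v|+v+b\ge0$ on $P$.

Thus $w$ respects each constraint wherever its slack is zero. Hence $z=s\chi_{2R}w$ is feasible for $0\le s\le s_0$, with $s_0>0$ independent of $R$.

The linear part of $\mathcal J(z)$ comes from $P$ alone and is at most $Csm_0r^{14}\le Csr^{11}$. The function $qLw-gw=qf+q\psi-gv-gb$ is integrable over $\mathbb R^3$, with integral $\tau+O(r^{11})$. Fix $r$ sufficiently small. By (6.1) and dominated convergence, for all large $R$,
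$$\mathcal J(z)-\int\beta_Rz\le Cs^2-\tfrac12\tau s .$$
Choosing $s$ small, we find $c_*>0$, independent of $R$, with

$$\mathcal J(y')-\int\beta_Ry'\le-2c_* .\tag{6.2}$$

*Step 3: this gain requires a change near the origin.* For every feasible $z$, we have in $B_{2R}$

$$q\,Lz-gz=\begin{cases}\varepsilon^{-1}q\,(\varepsilon Az+z)&\text{on }E,\\ (q+\varepsilon g)Az-g\,(\varepsilon Az+z)&\text{on }P,\\ q\,Az&\text{elsewhere.}\end{cases}$$

Outside $H$, the choice of $m_0$ shows that this is at most $\mu_1Az+\mu_2(\varepsilon Az+z)$. On $H$, it is at most $\frac\gamma2(Az)^2+q^2/(2\gamma)$.

Fix $\rho$ so large that $\int_{H\setminus B_\rho}q^2\le2\gamma c_*$. For $R\ge2\rho$, the function $\chi_R-\chi_\rho$ takes values in $[0,1]$ and vanishes outside $B_{2R}\setminus B_\rho$. Hence (6.1) gives
$$\int(\beta_R-\beta_\rho)\,y'\le\mathcal J(y')+c_* .$$
Together with (6.2), this yields

$$\int\beta_\rho\,y'\ge c_* .\tag{6.3}$$

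The function $\beta_\rho$ is bounded, supported in $B_{2\rho}$ and independent of $R$. So $\|y'\|_{L^\infty(B_{2\rho})}\ge c$.

Finally, $|y'|\le\Gamma*|u'|$, and $u'$ is uniformly bounded by Corollary 3.2. On $B_{2\rho}$ we therefore have
$$|y'|\le C\|u'\|_{L^2(B_{\rho_0})}+Ce^{-(\rho_0-2\rho)/2}.$$
A large fixed $\rho_0$ gives the lower bound for the control. ☐

**Corollary 6.2.** *Consider (2.1) on $\mathbb R^N$ for bounded data, with $y,p\in H^2_{\rm loc}$ and with $y,u,p,\mu_1,\mu_2$ bounded. If $N=2$, the data determine $(y,u)$. If $N=3$ and $\varepsilon\le\varepsilon_0$, there are data with two such solutions that differ in both the state and the control.*

*Proof.* Let $N=2$. The proof of Lemma 4.1 uses only (2.4) and the boundedness of the solutions. With $d=0$ and the cutoffs from the proof of Theorem 4.2(i), it gives $\ell=0$.

Let $N=3$. On any fixed ball, the data $\delta$ and $\delta'$ constructed above coincide and are independent of $R$ once $R$ is large. They define bounded data on $\mathbb R^3$ with a solution in which $y=u=p=0$.

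By Corollary 3.2 and interior regularity, a subsequence of $(y',p')$ converges locally uniformly, and the $\mu_i'$ converge weakly-$*$. By (2.2), $u'$ converges in $L^\infty_{\rm loc}$. The limit solves (2.1), and its state is nonzero by (6.3). Its control is nonzero too, since $Ay=0$ has no bounded nonzero solution on $\mathbb R^3$. ☐

**Remark 6.3.** For $N=3$ and $\varepsilon\le\varepsilon_0$, Theorem 6.1 has two further consequences. First, any method that computes $y(x)$ from the data in a window of fixed radius around $x$ has a worst-case error, over all domains and all $\|\delta\|_\infty\le1$, that is bounded below independently of the radius. Second, rescaling gives problems on the unit ball with the operator $-\kappa^2\Delta+1$, where $\kappa=1/(4R)$. For these, a change of order $\kappa$ in the desired state changes the optimal state by order one in the maximum norm.

## Appendix A. Proof of Lemma 5.3

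*Step 1: ideal walls and membranes.* For $\tau>0$ and $t\in\mathcal T$, let $\beta=\beta_j:=\lambda_j/(\tau t_j)$ on $\Sigma_j$. On $H_0^1(U)$ consider the coercive form
$$B[w,z]=\int_U(\nabla w\cdot\nabla z+wz)+\int_\Sigma\beta wz .$$
Let $\widetilde G_m$ solve $B[\widetilde G_m,z]=\int\phi_0(\cdot-m)z$ for all $z$. By (5.3), the function $w=\widetilde G_m-g_m$ satisfies

$$B[w,z]=\int_\Sigma k_mz\qquad\text{for all }z\in H_0^1(U).\tag{A.1}$$

Test with $\omega^2w$, where $\omega=\exp(\frac12\min\{|x-m|,l\})$. Since $|\nabla\omega|\le\omega/2$ and $\beta\ge c/\tau$,
$$\tfrac34\|\omega w\|_{H^1(U)}^2+\frac c\tau\|\omega w\|_{L^2(\Sigma)}^2\le C\|\omega w\|_{L^2(\Sigma)} .$$
Letting $l\to\infty$, we obtain, uniformly in $t$,

$$\|e^{|x-m|/2}w\|_{L^2(\Sigma)}\le C\tau,\qquad\|w\|_{H^1(U)}\le C\tau^{1/2}.\tag{A.2}$$

In particular, $\beta w$ is bounded in $L^2(\Sigma)$. Traces of functions in $C_c^\infty(U)$ are dense in that space. So (A.1) and (A.2) imply that $\beta w\rightharpoonup k_m$ as $\tau\to0$, uniformly in $t$.

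For $n\ne m$, we have $\widetilde G_m=w$ and $Aw=0$ in $Q_n$. By (5.3),
$$\tau^{-1}J_n\widetilde G_m=\sum_j\frac{t_j}{\lambda_j}\int_{\Sigma_j}\beta w\,\mathbf k_n=\sum_{j\in[n,m]}t_j(1,Z_{n,j})+o(1),$$
uniformly in $t$. By (A.2), the left side is also at most $Ce^{-|n-m|/2}$ in norm.

Use this bound for large $|n-m|$. Use the convergence for the remaining pairs, of which there are finitely many up to translation. We can thus fix $\tau$ so that $\widetilde G_m$ satisfies (5.4) with $\eta/2$ in place of $\eta$.

*Step 2: finite $\varepsilon$.* Let $S_j$ be the piece of tube $j$ of length $\varepsilon\beta_j$ centered at $\Sigma_j$. For small $\varepsilon$ it is a straight cylinder. Put
$$E_t=(\mathbb R^3\setminus U)\cup\bigcup_jS_j .$$

Consider sequences $\varepsilon\to0$ and $t\to t^*$ in $\mathcal T$. Testing the equation of $G_m$ with $G_m$ shows that $\|G_m\|_{H^1(\mathbb R^3)}^2+\varepsilon^{-1}\int_{E_t}G_m^2$ is bounded. Any weak limit $G$ therefore vanishes a.e. outside the Lipschitz domain $U$, and so belongs to $H_0^1(U)$.

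In the straight piece of a tube, an $H^1$ bound gives uniform $\frac12$-Hölder continuity in the axial variable, with values in $L^2$ of the cross-section. Hence, for $z\in C_c^\infty(U)$,
$$\varepsilon^{-1}\int_{S_j}G_mz\ \longrightarrow\ \beta_j(t^*)\int_{\Sigma_j}Gz .$$
It follows that $G=\widetilde G_m(t^*)$. Passing to the limit in the weak formulation also gives $\widetilde G_m(t)\rightharpoonup\widetilde G_m(t^*)$. Since $\mathcal T$ is compact and metrizable, $J_n(G_m-\widetilde G_m)\to0$ as $\varepsilon\to0$, uniformly in $t$, for each pair $n,m$.

On the other hand, $|J_nG_m|\le Ce^{-|n-m|}$ for all $\varepsilon$ and $t$, by (2.3). As $\tau$ is fixed, this gives (5.4) for all sufficiently distant pairs. Finitely many pairs remain up to translation, and they determine $\varepsilon_0$.

Finally, for fixed $\varepsilon$, the convergence $t\to t^*$ implies $\mathbf 1_{E_t}\to\mathbf 1_{E_{t^*}}$ almost everywhere. Hence $G_m$ depends weakly continuously on $t$, and $R_{nm}$ is continuous. ☐
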